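# On Entrywise Robustness of Kernel Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel clustering under high dimensional noise faces a trade-off. The raw kernel value of two inliers is noisy, but no outlier can change it. Spectral and semidefinite methods reduce the noise by pooling the sample, which lets outliers influence every entry. We show that one can pool and still control every inlier. A polynomial time filtered SVD recovers the noiseless kernel matrix entrywise on all inliers when $m$ of $n$ points in $\mathbb R^p$ are replaced adversarially. For a signal of effective dimension $k$ and $m\le cn/k$, it multiplies the noise in the raw entries by about $k(\min(n,p)^{-1/2}+m/n)$. No eigengap or mixture structure is needed. The rate is minimax optimal up to $\sqrt{\log n}$ when $k$ is bounded or the outlier term dominates. As consequences we obtain exact recovery of clusters of arbitrary shape in the presence of outliers, the price of outliers for smooth manifolds, and entrywise estimation in networks with corrupted nodes.

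## 1 Introduction

Kernel methods are used in clustering because they can separate groups with nonlinear boundaries [8]. They see the data only through the kernel matrix, so their success depends on how accurately that matrix reflects the underlying geometry.

A standard model for studying this is a low dimensional signal observed in high dimensional noise [11, 3]. If the noise has variance $\sigma^2/p$ per coordinate, the inner products of the observations fluctuate by as much as

$$\eta=\sigma^2\sqrt{\log n/p}.$$

Procedures that correct for unequal noise levels [18, 19] leave these fluctuations in place. Spectral methods reduce them by pooling the sample, and there is now a detailed entrywise theory for such methods [2, 12, 22, 1, 16, 20]. This theory assumes that every observation follows the model.

Robustness to corrupted observations has been studied most closely for networks. Semidefinite relaxations recover the labels of the inliers in a blockmodel [5], and [21, 10, 15] obtain sharp guarantees on the average error under node corruptions. For mixtures, [25, 17] bound the fraction of mislabeled points. These results concern discrete labels. Entrywise bounds for robust PCA [7] assume that the corrupted entries are placed at random.

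Yan and Sarkar [29] studied kernel clustering of high dimensional mixtures with arbitrary outliers. Their analysis starts from an entrywise bound of order $\eta$ on the inlier block of the kernel matrix. When the separation exceeds this level, their semidefinite program (SDP) is strongly consistent without outliers. With outliers, their guarantees for both the SDP and kernel SVD concern only the fraction of errors.

This leads to the question we study: how far below $\eta$ can the entrywise error be pushed, for *every* inlier, when some observations are adversarial? We show that for a signal of bounded dimension, $\eta$ can be replaced by about $\eta(n^{-1/2}+m/n)$, and by nothing much smaller. In particular, $\sqrt n$ outliers do not affect the rate. To our knowledge this is the first entrywise guarantee for spectral denoising that tolerates adversarial rows at the optimal rate.

Section 2 gives the model and the algorithm, and Section 3 states the results. Section 4 proves the theorems. Probabilistic lemmas and the corollaries are proved in the appendix.

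## 2 Problem Setup

The clean observations are $Y_i^\circ=x_i+W_i/\sqrt p\in\mathbb R^p$ for $i\in[n]$.

**Assumption 1.** The signals $x_i$ are deterministic, with $\|x_i\|\le1$. The $W_i$ are independent, and $\mathbb E e^{\langle u,W_i\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$, where $\sigma^2\ge\sqrt{p/n}$.

The noise may have dependent coordinates and a different unknown law for each point. The last inequality can always be arranged by enlarging $\sigma$.

An adversary inspects the signals and the clean data, chooses a set $\mathcal O$ of at most $m$ indices, and replaces those observations arbitrarily. We take $m\ge1$, observe the result $Y_1,\dots,Y_n$, and write $\mathcal I=[n]\setminus\mathcal O$. The goal is to estimate $D_{ij}=\|x_i-x_j\|^2$ for all $i,j\in\mathcal I$. A bound on $|\hat D_{ij}-D_{ij}|$ gives the same bound, up to a constant, for the noiseless kernel matrix $f(D_{ij})$ of any Lipschitz $f$, including the Gaussian kernel.

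Let $\Sigma=n^{-1}\sum_i x_ix_i^T$. We measure the effective dimension of the signal by its largest ridge leverage, as in [4]:

$$k(\lambda)=\max_i\,x_i^T(\Sigma+\lambda I)^{-1}x_i .$$

For the $r$ equal-sized clusters of [29], $\Sigma\succeq x_ix_i^T/r$, so $k(\lambda)\le r$. For nested spheres or other fixed shapes in a subspace of fixed dimension, $k(\lambda)$ is bounded.

We write $\|A\|$ for the operator norm and $A_T$ for the principal submatrix on $T$. For a rectangular matrix, $U_i$ is a row and $U_T$ is a set of rows. Scalar functions act on symmetric matrices through their eigenvalues. This includes $|A|$ and $\min(|A|,1)$. The constants $c,C>0$ may change from line to line.

### 2.1 A filtered kernel SVD

For an even integer $q\ge2$ define

$$c_t(x)=\frac{x^t}{1+x^q}\quad(0\le t\le q),\qquad s_{uv}(A)=\sum_{t=1}^q2^t\,|c_t(A)_{uv}|.$$

The matrix $G-\rho\,c_1(G/\rho)=G\,c_q(G/\rho)$ is a smoothly truncated SVD of $G$. It keeps eigenvalues well above $\rho$ in magnitude and suppresses those well below. The score $s_{uv}$ measures how strongly $u$ and $v$ interact, directly or through other points.

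The algorithm starts at a very large truncation level, where all scores are small. It lowers the level slowly and removes any pair whose score becomes too large. The two points whose entry is being estimated are never removed.

**Algorithm 1: filtered SVD for the entry $(i,j)$**

*Input:* a symmetric matrix $G$ and parameters $m,\rho,\ell$ with $1/n\le\ell\le1/(5184m)$.

1. Set $\alpha=1/(36m)$ and $T=[n]$. Let $q$ be the largest even integer with $2^q\le1/(1296m\ell)$.
2. Let $\tau_a=\rho\exp\{a\alpha/(q2^{q+1})\}$, and let $a_0\ge0$ be the least integer with $\tau_{a_0}\ge2^{q+1}\|G\|/\alpha$.
3. For $a=a_0,a_0-1,\dots,0$, repeat the following while an offending pair exists. A pair $u,v\in T$ is *offending* if $u\ne v$ and $s_{uv}(G_T/\tau_a)>2\alpha$, or if $u=v$ and $s_{uu}(G_T/\tau_a)>1/8$.
   - Choose an offending pair. If $\{u,v\}\subseteq\{i,j\}$, return $0$.
   - Otherwise remove $\{u,v\}\setminus\{i,j\}$ from $T$.
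4. Return $\hat H_{ij}=G_{ij}-\rho\,c_1(G_T/\rho)_{ij}$.

The number of arithmetic operations is polynomial in $n$ and $\log(2+\|G\|/\rho)$. For kernel clustering we use the Gram matrix with its diagonal removed, $G_{ij}=\langle Y_i,Y_j\rangle\mathbf 1_{i\ne j}$, as in [1]. We then set

$$\hat D_{ij}=\hat H_{ii}+\hat H_{jj}-2\hat H_{ij}.$$

Removing points until a certificate holds is the filtering idea of [9]. Rational functions such as $c_0$ are familiar from contour integral eigensolvers [24]. The new ingredients are the pairwise certificate and the gradual lowering of the truncation level.

## 3 Main results

We first give the upper bound and a matching lower bound. We then turn to manifolds and clustering, and finally state the deterministic theorem behind these results. Throughout,

$$w=\min\Big(n,\frac p{\log n}\Big),\qquad \lambda=\eta\Big(\frac1{\sqrt w}+\frac mn\Big).$$

**Theorem 1.** Fix $\epsilon\in(0,1/2)$. There are constants $c,C,C_1,C_3,n_0$, depending only on $\epsilon$, for which the following holds. Suppose that Assumption 1 holds, $n\ge n_0$, and

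$$\max\{1,k(\lambda)\}\le k\le\min\{cn/m,\ w^{1/2-\epsilon}\}.$$

Run Algorithm 1 with $\ell=C_1k/n$ and $\rho=C_3n\lambda$. With probability at least $1-1/n$, for every choice of outliers and all $i,j\in\mathcal I$,

$$|\hat D_{ij}-D_{ij}|\le Ck\,\sigma^2\sqrt{\frac{\log n}p}\Big(\frac1{\sqrt w}+\frac mn\Big)+C\sigma\sqrt{\frac{D_{ij}\log n}p}.\tag{1}$$

**Theorem 2.** Let $W_i\sim N(0,\sigma^2I)$, let $n,p$ exceed an absolute constant, and let $2\le k\le n$. For every estimator there are signals in the unit ball with $k(\lambda)\le k$, and an adversary, such that with probability at least $1/3$,

$$\max_{i,j\in\mathcal I}|\hat D_{ij}-D_{ij}|\ge c\min\Big\{1,\ \frac\sigma{\sqrt p}+\frac{\sigma^2}{\sqrt p}\Big(\sqrt{\frac kn}+\min\Big(1,\frac{km}n\Big)\Big)\Big\}.$$

**Remark 1.** Clip $\hat D_{ij}$ to $[0,4]$. For bounded $k$ and $m\le cn/k$, the two theorems show that the minimax error is

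$$\min\Big\{1,\ \frac\sigma{\sqrt p}+\frac{\sigma^2}{\sqrt p}\Big(\frac1{\sqrt n}+\frac mn\Big)\Big\}$$

up to a factor $O(\sqrt{\log n})$. If $m\ge n/\sqrt w$, they match to the same factor for every $k$ allowed in Theorem 1. Theorem 2 also explains the restriction $m\le cn/k$. Beyond it, no estimator improves on $\eta$ by more than $O(\sqrt{\log n})$.

Theorem 1 does not require the signal to lie in a subspace. Call the signals *$(d,\beta,L)$-smooth* if they split into at most $L$ groups, each of the form $x_i=\phi(u_i)$, where:

- $\phi$ maps $[0,1]^d$ into the unit ball, and for each $u$ there is a polynomial map $P_u$ of degree less than $\beta$ with $\|\phi(v)-P_u(v)\|\le L\|v-u\|^\beta$ for all $v$;
- every subcube of side $h\ge L(\log n/n)^{1/d}$ contains at least $nh^d/L$ of the group's $u_i$.

The maps and the $u_i$ are unknown. We consider $\eta\ge1$, where the entrywise bound on the raw kernel is vacuous.

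**Corollary 1.** Let the signals be $(d,\beta,L)$-smooth, with noise as in Assumption 1. Suppose $\lambda\le1\le\eta$, $w\ge C$ and $m\le cn$, with constants depending on $d,\beta,L$. Then (1) holds with its first term replaced by $C\lambda^{2\beta/(2\beta+d)}$.

If also $m\ge n/\sqrt w$ and $L\ge L_0(d)$, then on some instance of this class every estimator errs by at least $c\lambda^{2\beta/(2\beta+d)}/\sqrt{\log n}$ with probability at least $1/3$.

Up to logarithms, the price of outliers on a smooth manifold is therefore $(\sigma^2m/(n\sqrt p))^{2\beta/(2\beta+d)}$.

We now turn to clustering. Let $X_0(i,j)$ be the indicator that $i$ and $j$ belong to the same cluster.

**Corollary 2.** In the setting of Theorem 1, suppose that signals from different clusters are at distance at least $\Delta$. Within each cluster, join signals at distance at most $\Delta/2$, and suppose that deleting $2m$ or fewer vertices cannot disconnect this graph. If $\Delta^2\ge Ck\lambda$, a polynomial time algorithm recovers $X_0$ exactly on $\mathcal I\times\mathcal I$ with probability at least $1-1/n$.

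**Remark 2.** For the mixture of [29] with $r\le w^{1/2-\epsilon}$, we may take $k=r$, and the connectivity condition is automatic. Strong consistency on the inliers then holds when

$$m\le\frac{cn}r,\qquad \Delta^2\ge C\eta\Big(\frac r{\sqrt w}+\frac{mr}n\Big).$$

The strong consistency result of [29] needs $m=0$ and $\Delta^2\gtrsim\eta$. For $m\le\sqrt n$, our condition agrees up to logarithms with the outlier-free guarantee for the $k$-means SDP [14].

All of the upper bounds come from the following deterministic statement. Bounds on powers of the noise, as in (2), are a known tool in the outlier-free entrywise theory [12, 22].

**Theorem 3.** Let $G^\circ=H+E$ with $H,E$ symmetric. Let the symmetric matrix $G$ agree with $G^\circ$ on $\mathcal I\times\mathcal I$. Suppose that some matrix $U$ satisfies $\min(|H|/\rho,1)\preceq UU^T$, and that for all $i\ne j$,

$$\|E\|\le\kappa,\qquad |(E^t)_{ij}|\le b\kappa^{t-1}\ \ (t\ge1),\qquad \|e_i^TE^tU\|\le\kappa^t\sqrt\ell\ \ (t\ge0).\tag{2}$$

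Let $\rho\ge216(\kappa+mb)$ and $1/n\le\ell\le1/(5184m)$. Then for all $i,j\in\mathcal I$, Algorithm 1 satisfies

$$|\hat H_{ij}-H_{ij}|\le34\rho\ell+\mathbf 1_{i=j}\,\frac{\|Ee_i\|^2}\rho\Big(\frac\kappa\rho\Big)^{q-1}.$$

Moreover, $\hat H_{ij}$ is within $24\rho\ell|\mathcal O|/m$ of the $(i,j)$ entry of $G^\circ c_q(G^\circ/\rho)$, the estimate computed from uncorrupted data.

There is no condition on the rank, signs, size or spacing of the eigenvalues of $H$. The theorem also applies when the similarities are observed directly.

**Corollary 3.** Let $H$ be a fixed symmetric matrix. Let $E_{ij}$, $i<j$, be independent and centered, with variance at most $v$ and $|E_{ij}|\le1$. Let the diagonal of $E$ be deterministic and bounded by $1$. Put $\rho=C(\sqrt{nv\log n}+\log n+m)$. Suppose the diagonal entries of $\min(|H|/\rho,1)$ are at most $\ell$, where $2/n\le\ell\le1/(5184m)$. With probability at least $1-1/n$, however $m$ rows and columns of $H+E$ are corrupted,

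$$\max_{i\ne j\in\mathcal I}|\hat H_{ij}-H_{ij}|\le C\ell\big(\sqrt{nv\log n}+\log n+m\big).$$

Conversely, let $v\le1$. On some random graph in this class with edge probabilities $H_{ij}\le v$, any given estimator errs by at least $\min(v,m\ell)/16$ with probability at least $1/3$.

This covers mixed membership models and random dot product graphs, including sparse ones.

## 4 Proof of the main results

### 4.1 Proof of Theorem 3

Call a symmetric matrix $A$ *$(\alpha,\alpha')$-flat* if $s_{uv}(A)\le\alpha$ for $u\ne v$ and $s_{uu}(A)\le\alpha'$ for all $u$. The first lemma shows that deleting a few points from a flat matrix changes little. The entries of $c_1$, which define the estimator, gain an additional factor $2^{-q}$.

**Lemma 1.** Let $\alpha>0$, let $A$ be $(\alpha,1/4)$-flat, and let $B$ be an index set with $|B|\alpha\le1/4$. Let $A'$ be $A$ with the rows and columns in $B$ deleted. For $i,j\notin B$,

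$$|s_{ij}(A')-s_{ij}(A)|\le2|B|\alpha^2,\qquad |c_1(A')_{ij}-c_1(A)_{ij}|\le2^{-q}|B|\alpha^2.$$

*Proof.* Every function on the $q$ roots of $y^q=-1$ has a unique expansion $g(y)=\sum_{t=1}^qg_ty^t$. Put $\|g\|_\star=\sum_t2^t|g_t|$, which dominates $\max_y|g(y)|$. In a product, $y^ty^{t'}$ is the basis element $y^{t+t'}$ if $t+t'\le q$, and equals $-y^{t+t'-q}$ otherwise. Only pairs with $t+t'=q+1$ contribute to the first coefficient. Hence

$$\|gh\|_\star\le\|g\|_\star\|h\|_\star,\qquad |(gh)_1|\le2^{-q-1}\|g\|_\star\|h\|_\star.\tag{3}$$

The roots are not real, so $I-yA$ is invertible. Since $(I-yA)\sum_{t=1}^q(yA)^t=yA(I+A^q)$,

$$F(y):=(I-yA)^{-1}-I=\sum_{t=1}^qy^tc_t(A),\qquad \|F_{uv}\|_\star=s_{uv}(A).$$

In each row of the block $F_{BB}$, the norms of the entries sum to at most $1/4+|B|\alpha\le1/2$. Define $F'$ from $A'$ in the same way. The Schur complement formula gives

$$F'_{ij}-F_{ij}=-F_{iB}(I+F_{BB})^{-1}F_{Bj}=-\sum_{a\ge0}F_{iB}(-F_{BB})^aF_{Bj}.$$

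Expand each term into products of entries. For a given $a$, the products of the norms sum to at most $|B|\alpha^22^{-a}$. Every product has at least two factors, so both claims follow from (3). ∎

**Lemma 2.** Let $\alpha=1/(36m)$, and suppose $G^\circ/\tau$ is $(\alpha,1/16)$-flat for every $\tau\ge\rho$. If $i,j\in\mathcal I$, then Algorithm 1 reaches step 4, and

$$|c_1(G_T/\rho)_{ij}-c_1(G^\circ/\rho)_{ij}|\le6\cdot2^{-q}|\mathcal O|\alpha^2.$$

*Proof.* We show by induction that every removal deletes an outlier, and that $G_T/\tau_a$ is $(3\alpha,3/16)$-flat when stage $a$ begins. The first claim implies that at most $|\mathcal O|$ inliers, and at most $2|\mathcal O|$ points in all, have been deleted.

When the first stage begins, all scores are at most $2^{q+1}\|G\|/\tau_{a_0}\le\alpha$, because $|c_t(x)|\le|x|$ for $|x|\le1$ and $t\ge1$.

Consider any moment during a stage with level $\tau$. At most $2m$ points have been deleted since the stage began. By Lemma 1, the scores have moved by at most $4m(3\alpha)^2=\alpha$. So the current matrix $G_T/\tau$ is $(4\alpha,1/4)$-flat.

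Let $J=T\cap\mathcal I$. The matrix $G_J=G_J^\circ$ is obtained from $G_T$ by at most $|\mathcal O|$ deletions, and from $G^\circ$ by at most $2|\mathcal O|$ deletions. Applying Lemma 1 to both, we get for $u,v\in J$

$$|s_{uv}(G_T/\tau)-s_{uv}(G^\circ/\tau)|\le2m(4\alpha)^2+4m\alpha^2=\alpha.$$

Thus no pair of inliers is offending. Every offending pair contains an outlier, which is not $i$ or $j$ and is therefore removed.

When the stage ends, $G_T/\tau$ is $(2\alpha,1/8)$-flat. We have $|xc_t'(x)|=|c_t(x)|\,|t-qc_q(x)|\le q$, so each score is $q2^{q+1}$-Lipschitz in $\log\tau$. Moving to the next level changes it by at most $\alpha\le1/16$. This completes the induction.

At the end of the last stage, apply the second bound of Lemma 1 to the same two deletions. The total change is at most $2^{-q}|\mathcal O|(2\alpha)^2+2^{-q}\,2|\mathcal O|\alpha^2$. ∎

It remains to analyze the clean matrix without an eigengap.

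**Lemma 3.** Let $A=H+E$ with $H,E$ symmetric, $\|E\|\le1/2$ and $\min(|H|,1)\preceq UU^T$. Put $\omega_i=\sum_{a\ge0}\|e_i^TE^aU\|$. For $1\le t\le q$ and all $i,j$,

$$|c_t(A)_{ij}-c_t(E)_{ij}|\le8\omega_i\omega_j.$$

*Proof.* Let $f_0=c_t$ and $f_{a+1}(x)=(f_a(x)-f_a(0))/x$. This operation sends $c_{t'}$ to $c_{t'-1}$ for $t'\ge1$, and sends $c_0$ to $-c_{q-1}$. Hence $|f_a|\le1$ for all $a$, and $|xf_a(x)|\le1$ for $a\ge1$. In particular, $\|Hf_a(A)\|\le3/2$ for $a\ge1$.

Iterating $f_a(A)=f_a(0)I+Hf_{a+1}(A)+Ef_{a+1}(A)$ gives

$$f_0(A)-f_0(E)=\sum_{a\ge0}E^aHf_{a+1}(A).$$

Expanding $f_{a+1}(A)$ by the transposed identity yields

$$f_0(A)-f_0(E)=\sum_{a,a'\ge0}E^aM_{a+a'}E^{a'},\qquad M_a=f_{a+1}(0)H+Hf_{a+2}(A)H.\tag{4}$$

We can also write $M_a=Hf_{a+1}(A)-Hf_{a+2}(A)E$, so $\|M_a\|\le9/4$.

Let $P$ project onto the eigenvectors of $H$ whose eigenvalues exceed $1$ in magnitude. Put $H'=(I-P)H$ and $R=f_{a+2}(A)$. Then

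$$M_a=PM_aP+PHRH'+H'RHP+f_{a+1}(0)H'+H'RH'.$$

For any vector $v$, each of $\|Pv\|$, $\|H'v\|$ and $\||H'|^{1/2}v\|$ is at most $\|U^Tv\|$. Therefore

$$|v^TM_av'|\le\big(\tfrac94+\tfrac32+\tfrac32+1+1\big)\|U^Tv\|\,\|U^Tv'\|.$$

Substituting this into (4) proves the lemma. ∎

*Proof of Theorem 3.* Let $\theta=\kappa/\rho\le1/216$ and $\tau\ge\rho$. By Lemma 3 and (2), all entries of $c_t(G^\circ/\tau)-c_t(E/\tau)$ are at most $8\ell/(1-\theta)^2\le9\ell$ in magnitude. Their contribution to any score is at most $18\cdot2^q\ell\le\alpha/2$.

The power series of $c_t$ gives

$$|c_t(E/\tau)_{uv}|\le\frac b\rho\cdot\frac{\theta^{t-1}}{1-\theta^q}\quad(u\ne v),\qquad \|c_t(E/\tau)\|\le\theta^t.$$

So the off-diagonal scores of $G^\circ/\tau$ are at most $\alpha/2+3b/\rho\le\alpha$. Its diagonal scores are at most $\alpha/2+3\theta\le1/16$. Lemma 2 therefore applies. Since $2^{-q}\le5184m\ell$, it shows that $\hat H_{ij}$ is within $24\rho\ell|\mathcal O|/m$ of the clean estimate.

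The clean estimate has error $E-\rho c_1(G^\circ/\rho)$. Entrywise, this is within $9\rho\ell$ of

$$E-\rho c_1(E/\rho)=\rho\,(E/\rho)^{q+1}\big(I+(E/\rho)^q\big)^{-1}.$$

The off-diagonal entries of this matrix are at most $2b\theta^q\le2b\,2^{-q}/108^2\le\rho\ell$ in magnitude. Its $i$th diagonal entry is at most $\|Ee_i\|^2\theta^{q-1}/\rho$ in magnitude. Adding the three errors proves the theorem. ∎

### 4.2 Proof of Theorem 1

We verify (2) with the following lemma, proved in Appendix B. The matrix $Z$ holds the part of each row of $E$ that is not conditionally centered.

**Lemma 4.** Let $E$ (symmetric), $Z$ and $U$ be random matrices with $n$ rows, and put $\chi=4\log n$. Suppose each $S\subseteq[n]$ has a $\sigma$-field $\mathcal F_S$ and an event $\Omega_S\in\mathcal F_S$, with $\Omega_S\subseteq\Omega_{S'}$ for $S'\subseteq S$, such that:

(a) $E_S$, $U_S$ and the columns of $Z$ indexed by $S$ are $\mathcal F_S$-measurable.

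(b) On $\Omega_S$ we have $\|E_S\|\le\kappa_0$ and $\|U_S\|\le4$, and the off-diagonal entries of $E_S$ are bounded by $b_0$. Also $\|U_j\|^2\le\ell$ and $\max_{i\in[n]}|Z_{ij}|\le z$ for $j\in S$.

(c) For $i\notin S$ and $\mathcal F_S$-measurable vectors $a_j$, on $\Omega_S$,
$$\mathbb E\Big[\Big\|\sum_{j\in S}(E_{ij}-Z_{ij})a_j\Big\|^\chi\,\Big|\,\mathcal F_S\Big]^{1/\chi}\le\kappa_0\max_j\|a_j\|.$$

(d) $z\le b_0$, $\ 16nz^2\le\kappa_0^2\ell$, and $nz^2\le\kappa_0b_0$.

Then (2) holds with $\kappa=20\kappa_0$ and $b=20b_0$, with probability at least $\mathbb P(\Omega_{[n]})-2n^{-2}$.

Write $\xi_i=W_i/\sqrt p$, $\nu=\sigma/\sqrt p$ and $\kappa_*=n\eta/\sqrt w$. The assumptions give $p\ge\log n$ and

$$n\nu^2\log n\le\kappa_*\le n\lambda,\qquad 1\le\sqrt n\,\eta=\nu^2\sqrt{np\log n}\le\kappa_*,\qquad k\lambda\le2\eta.\tag{5}$$

**Decomposition.** Let $X,\Xi,Y^\circ$ have rows $x_i,\xi_i,Y_i^\circ$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $\lambda$, and let $\perp$ denote the complementary projection. Since $\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}\le k$, we have

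$$\operatorname{rank}\Pi\le2k,\qquad \|x_i^\perp\|^2\le2k\lambda,\qquad \|X^\perp\|^2\le n\lambda.$$

Put $\bar x_i=x_i+\Pi\xi_i$, $H=\bar X\bar X^T$ and $Z_{ij}=\langle x_i^\perp,\xi_j\rangle$. Let $G^\circ$ be the clean Gram matrix with zero diagonal, and let $E=G^\circ-H$. Then $E_{ii}=-\|\bar x_i\|^2$, and for $i\ne j$,

$$E_{ij}=Z_{ij}+Z_{ji}+\langle\xi_i^\perp,\xi_j^\perp\rangle=Z_{ij}+\langle\xi_i,(Y_j^\circ)^\perp\rangle.$$

By Appendix A and (5), the following hold with probability at least $1-Cn^{-3}$, for all $i,j$:

$$\|\Xi\Pi\|^2\le Cn\nu^2\le n\lambda/2,\qquad \|\Pi\xi_i\|^2\le C\nu^2(k+\log n)\le Ck\lambda,$$

$$|Z_{ij}|\le z:=C\nu\sqrt{k\lambda\log n},\qquad \|Z\|\le C\nu\sqrt n\sqrt{n\lambda},$$

$$|\langle\xi_i^\perp,\xi_j^\perp\rangle|\le C\eta\ \ (i\ne j),\qquad \|(Y^\circ)^\perp\|^2\le2n\lambda+C\nu^2(n+p).\tag{6}$$

On the same event, the off-diagonal part of $\Xi^\perp(\Xi^\perp)^T$ has norm at most $C\kappa_*$. By (5), $z\le C\eta$ and $|E_{ii}|\le C\sqrt n\,\eta$. It follows that

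$$|E_{ij}|\le C\eta\ \ (i\ne j),\qquad \|Ee_i\|^2\le Cn\eta^2,\qquad \|E\|\le C\sqrt{\kappa_*n\lambda}.$$

**The matrix $U$.** Let $U=2\bar X(X^TX+n\lambda I)^{-1/2}$. Its $i$th row depends only on $\xi_i$. The bound on $\|\Xi\Pi\|$ gives $\bar X^T\bar X+n\lambda I\succeq\frac12(X^TX+n\lambda I)$. So for $\rho\ge n\lambda$,

$$\min(H/\rho,1)\preceq2\bar X(\bar X^T\bar X+n\lambda I)^{-1}\bar X^T\preceq UU^T.$$

Also $\|U\|\le4$ and $\|U_i\|^2\le8k/n+8\|\Pi\xi_i\|^2/(n\lambda)\le Ck/n$.

**Applying Lemma 4.** Choose a large absolute constant $C_1$, and then a larger one $C_2$. Set

$$b_0=C_1\eta,\qquad \ell=C_1k/n,\qquad \kappa_0=C_2\sqrt{\kappa_*n\lambda}.$$

Let $\mathcal F_S$ be generated by $(\xi_j)_{j\in S}$. Let $\Omega_S$ be the event that (b) holds and that the rows of $(Y^\circ)^\perp$ in $S$ obey the norm bound in (6). We have shown that $\mathbb P(\Omega_{[n]})\ge1-Cn^{-3}$.

Condition (d) follows from $nz^2\le C\kappa_*k\lambda$ and (5). The sum in (c) equals $M\xi_i$, where $M$ is $\mathcal F_S$-measurable and $\|M\|_F\le\sqrt n\,\|(Y^\circ)_S^\perp\|\max_j\|a_j\|$. By Appendix A(i), its conditional $L^\chi$ norm on $\Omega_S$ is at most

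$$C\sqrt{n\nu^2\log n\,\big(n\lambda+\nu^2(n+p)\big)}\,\max_j\|a_j\|\le\kappa_0\max_j\|a_j\|.$$

Thus (2) holds with $\kappa=20\kappa_0$ and $b=20b_0$. Since $\kappa+mb\le Cn\lambda$ and $m\ell\le C_1c$, Theorem 3 applies with $\rho=C_3n\lambda$ when $C_3$ is large and $c$ is small. It bounds the off-diagonal errors by $Ck\lambda$.

**The diagonal.** Put $\theta=\kappa/\rho$. The additional diagonal term in Theorem 3 is at most $C\eta^2\theta^{q-1}/\lambda\le C\lambda w\theta^{q-1}$. We have $\theta^2\le Cn/(m\sqrt w)$ and $2^{-q}\le Cmk/n$, so

$$\theta^22^{-q}\le Ck/\sqrt w\le Cw^{-\epsilon}.$$

Let $a=\lceil1/\epsilon\rceil$. Take $C_3$ large enough that $\theta\le4^{-a}$, and $c$ small enough that $q\ge4a+2$. Then

$$\theta^{q-1}\le\theta^{2a}\theta^{q/2}\le(\theta^22^{-q})^a\le C/w.$$

So the diagonal errors are also at most $Ck\lambda$. Consequently $|\hat D_{ij}-\|\bar x_i-\bar x_j\|^2|\le Ck\lambda$ on $\mathcal I\times\mathcal I$.

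Finally,

$$\|\bar x_i-\bar x_j\|^2-D_{ij}=2\langle\Pi(x_i-x_j),\xi_i-\xi_j\rangle+\|\Pi(\xi_i-\xi_j)\|^2.$$

With probability at least $1-Cn^{-3}$, the first term is at most $C\nu\sqrt{D_{ij}\log n}$ in magnitude for all $i,j$. The second is at most $Ck\lambda$. This proves (1). None of the events used depends on the outliers. ∎

### 4.3 Proof of Theorem 2

We couple two experiments so that they differ in few rows. The idea of letting the adversary exploit an observed noise direction also appears in lower bounds for robust mean testing [6].

**Lemma 5.** Let $W_i\sim N(0,\sigma^2I)$, with $p$ large. Fix $a_2=1$, $a_3=0$ and $a_4,\dots,a_n\in[-1,1]$, with at most $N$ of these numbers nonzero. Consider the signals $x_j=a_j\vartheta$, where $\|\vartheta\|\le\delta$ and $a_1=\pm\gamma$. Suppose

$$10\gamma\delta^2\le\max\Big\{\frac{\sigma\delta}{\sqrt p},\ \frac{\sigma^2}{\sqrt{pN}},\ \frac{\sigma^2}{\sqrt p}\min\Big(1,\frac mN\Big)\Big\}.\tag{7}$$

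Then for every estimator there are such signals and an adversary for which $\max_{i,j\in\mathcal I}|\hat D_{ij}-D_{ij}|\ge\gamma\delta^2/6$ with probability at least $1/3$.

*Proof.* In experiment $\pm$, take $a_1=\pm\gamma$ and draw $\vartheta_\pm\sim N(0,vI/p)$, where $v=\delta^2/2$. We construct a coupling under which, with probability at least $0.8$, the clean data agree in rows $1,2,3$ and differ in at most $m$ rows. Recall that $N(u,\nu^2I)$ and $N(u',\nu^2I)$ are at total variation distance at most $\|u-u'\|/(2\nu)$.

If the first term in (7) is the largest, take $\vartheta_+=\vartheta_-$ and identical rows $2,\dots,n$. A maximal coupling of row $1$ fails with probability at most $\gamma\delta/\nu\le0.1$.

Otherwise, use the same $Y_1^\circ$ in both experiments. This is possible because its marginal law does not depend on the sign. By Gaussian conditioning we may take

$$\vartheta_\pm=\vartheta'\pm\frac{\gamma v}{\gamma^2v+\sigma^2}\,Y_1^\circ,$$

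with a common Gaussian vector $\vartheta'$ independent of $Y_1^\circ$. Then

$$\mathbb E\,\frac{\|\vartheta_+-\vartheta_-\|}{2\nu}\le\zeta:=\frac{\gamma\delta^2\sqrt p}{\sigma^2}.$$

If the second term in (7) is the largest, couple rows $2,\dots,n$ jointly. They disagree with probability at most $\sqrt N\zeta\le0.1$. If the third term is the largest, couple them one at a time. Row $3$ always agrees, and row $2$ differs with probability at most $\zeta\le0.1$. More than $m$ rows differ with probability at most $N\zeta/m\le0.1$.

In experiment $+$ the adversary does nothing. In experiment $-$ it samples the other data set from the coupling, and substitutes the differing rows if the coupling succeeds. For large $p$, with probability at least $0.7$ the coupling succeeds and both $\|\vartheta_\pm\|^2$ lie in $[\delta^2/4,\delta^2]$.

On this event the observed data are identical and points $1,2,3$ are inliers, while

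$$D_{13}+D_{23}-D_{12}=\pm2\gamma\|\vartheta_\pm\|^2.$$

So in one of the experiments, one of these three entries is misestimated by at least $\gamma\delta^2/6$. Averaging over the sign and over $\vartheta$ proves the lemma. ∎

For Theorem 2, take $\delta=1$ and $N=\lceil n/k\rceil$. Let exactly $N$ of $a_2,\dots,a_n$ equal $1$, and let the others vanish. Then $k(\lambda)\le n/N\le k$. Choosing the largest $\gamma\le1$ allowed by (7) gives the result. ∎

## 5 Conclusion

We have shown that spectral denoising can be made entrywise robust to adversarial observations, and that strong consistency of kernel clustering survives a constant fraction of outliers. The dependence on the number of outliers is optimal up to $\sqrt{\log n}$ for high dimensional data, and up to a constant for random graphs.

Some gaps remain. For large $k$ and few outliers, Theorems 1 and 2 do not match. When $p\gtrsim n\log n$ they differ by a factor of about $\sqrt k$, and a gap of this size is believed to be computational even without outliers [13]. The algorithm needs upper bounds on $\sigma$, $k$ and $m$. We have not optimized its constants or running time, and we report no experiments.

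## Appendix

### A Sub-gaussian random vectors

Let $\xi_1,\dots,\xi_n\in\mathbb R^p$ be independent, with $\mathbb Ee^{\langle u,\xi_i\rangle}\le e^{\nu^2\|u\|^2/2}$. Each tail bound below fails with probability at most $n^{-5}$.

(i) For fixed $u$, $|\langle u,\xi_i\rangle|\le C\nu\|u\|\sqrt{\log n}$. For a fixed matrix $M$ and $\chi\ge2$, the $L^\chi$ norm of $\|M\xi_i\|$ is at most $C\nu\sqrt\chi\,\|M\|_F$.

(ii) If $\Xi'$ consists of $n'$ fixed rows of $\Xi$, and $M$ is fixed, then $\|\Xi'M\|\le C\nu\|M\|\sqrt{n'+\operatorname{rank}M+\log n}$.

(iii) The off-diagonal part of $\Xi\Xi^T$ has norm at most $C\nu^2(\sqrt{np}+n)$.

Part (i) follows from scalar sub-gaussian bounds and Minkowski's inequality. Part (ii) is the usual net argument [27].

For (iii), fix a unit vector $a$ and let $S$ be a uniformly random subset of $[n]$. Then

$$\sum_{i\ne j}a_ia_j\langle\xi_i,\xi_j\rangle=4\,\mathbb E_S\langle V,V'\rangle,\qquad V=\sum_{i\in S}a_i\xi_i,\quad V'=\sum_{j\notin S}a_j\xi_j.$$

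For fixed $S$, the vectors $V,V'$ are independent and obey the same moment bound as the $\xi_i$. With $g\sim N(0,I_p)$ and $s^2\nu^4\le1/2$,

$$\mathbb Ee^{s\langle V,V'\rangle}\le\mathbb Ee^{s\nu\langle g,V'\rangle}\le\mathbb Ee^{s^2\nu^4\|g\|^2/2}\le e^{ps^2\nu^4}.$$

Jensen's inequality, a Chernoff bound and a $1/4$-net of size $9^n$ finish the proof.

### B Proof of Lemma 4

Let $i\in S$ and $S'=S\setminus\{i\}$. Splitting walks at their last visit to $i$ gives, for any matrix $V$,

$$e_i^TE_S^tV_S=(E_S^t)_{ii}V_i+\sum_{s=1}^t(E_S^{t-s})_{ii}\sum_{l\in S'}E_{il}\,e_l^TE_{S'}^{s-1}V_{S'}.\tag{8}$$

Suppose $V_S$ is $\mathcal F_S$-measurable for each $S$. Suppose also that on $\Omega_S$ we have $\max_{j\in S}\|V_j\|\le v$ and $\sqrt n\,z\|V_S\|\le\kappa_0v$. Let $\mathsf M_t$ be the largest $L^\chi$ norm of $\mathbf 1_{\Omega_S}\|e_i^TE_S^tV_S\|$ over all $S$ and $i\in S$.

In the inner sum of (8), write $E_{il}=Z_{il}+(E_{il}-Z_{il})$. The first part has norm at most $\sqrt n\,z\kappa_0^{s-1}\|V_{S'}\|\le\kappa_0^sv$. For the second part, use $\Omega_S\subseteq\Omega_{S'}$ and condition (c). Its $L^\chi$ norm is at most $\kappa_0n^{1/\chi}\mathsf M_{s-1}\le2\kappa_0\mathsf M_{s-1}$. Hence

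$$\mathsf M_t\le(1+t)\kappa_0^tv+2\sum_{s=1}^t\kappa_0^{t-s+1}\mathsf M_{s-1},$$

and induction gives $\mathsf M_t\le(4\kappa_0)^tv$. By (d), this applies to $V=U$ with $v=\sqrt\ell$. It also applies to each vector $V=(Z_{il})_{l\in[n]}$ with $v=b_0$.

Now let $\mathsf N_t$ be the largest $L^\chi$ norm of $\mathbf 1_{\Omega_S}(E_S^t)_{ij}$ over all $S$ and distinct $i,j\in S$. Thus $\mathsf N_0=0$. Apply (8) with $V=e_j$, and split the inner sum into three parts.

- The sum $\sum_lZ_{il}(E_{S'}^{s-1})_{lj}$ contributes at most $(4\kappa_0)^{s-1}b_0$, by the previous paragraph.
- The term $(E_{ij}-Z_{ij})(E_{S'}^{s-1})_{jj}$ contributes at most $2b_0\kappa_0^{s-1}$.
- The remaining terms contribute at most $2\kappa_0\mathsf N_{s-1}$, by (c).

So $n_t=\mathsf N_t/(b_0\kappa_0^{t-1})$ satisfies $n_t\le4^t+2\sum_{s<t}n_s$, and induction gives $n_t\le7^t$.

For $t\ge1$, Markov's inequality shows that each of the $n^2$ quantities of order $t$ in (2) exceeds $e^t$ times its moment bound, on $\Omega_{[n]}$, with probability at most $n^{-4t}$. Summing over $t$ and using $7e<20$ proves the lemma. ∎

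### C Proof of Corollary 1

Put $h=\lambda^{1/(2\beta+d)}$. Since $\lambda\le1\le\eta$, we have $h^d\ge\lambda\ge\max(w^{-1/2},m/n)$.

We use local polynomial reproduction [28, Theorem 3.14]. It states that if a finite set $\{u_j\}$ is $h'$-dense in $[0,1]^d$, with $h'$ below a constant, then each $u$ has weights $a_j$ with three properties. They satisfy $\sum_j|a_j|\le2$, they vanish when $\|u_j-u\|>Ch'$, and $\sum_ja_jP(u_j)=P(u)$ for every polynomial $P$ of degree less than $\beta$.

Tile the cube by subcubes whose side is a small constant multiple of $h$. By taking one point from each subcube at a time, we form at least $cnh^d$ disjoint dense subsets of each group. Averaging their weights at $u_i$ gives a vector $a$ with $\|x_i-X^Ta\|\le Ch^\beta$ and $\|a\|^2\le C/(nh^d)$. The ridge regression identity then gives

$$\lambda\,x_i^T(\Sigma+\lambda I)^{-1}x_i=\min_a\big\{\|x_i-X^Ta\|^2+n\lambda\|a\|^2\big\}\le Ch^{2\beta}.$$

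So we may take $k=Ch^{-d}$. Then $km/n\le C(m/n)^{2\beta/(2\beta+d)}$ and $k\le Cw^{d/(4\beta+2d)}$. Theorem 1 applies with $\epsilon=\beta/(4\beta+2d)$ and gives the upper bound.

For the lower bound, let $g:\mathbb R^d\to[0,1]$ be smooth and supported in $[-1,1]^d$, with $g(0)=1$. Use the two maps $\phi_\pm(u)=\pm g(u/h)\vartheta$, where $\|\vartheta\|^2\le\delta^2=ch^{2\beta}/\sqrt{\log n}$. Give each map a regular grid of about $n/3$ points. Place points $1$ and $2$ at $u=0$, with point $2$ on $\phi_+$ and point $1$ on either map. Place point $3$ and all remaining points at $(1,\dots,1)$.

These signals are $(d,\beta,L)$-smooth. They have the form in Lemma 5, with $\gamma=1$ and $N=\lceil Cnh^d\rceil\ge m$. Since $m\ge n/\sqrt w$,

$$\frac{\sigma^2}{\sqrt p}\cdot\frac mN\ge\frac{\lambda n}{2N\sqrt{\log n}}\ge10\delta^2$$

for small $c$. Lemma 5 gives the claim. ∎

### D Proof of Corollary 2

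By (5), $\sigma^2\log n/p\le\lambda$. So for $\Delta^2\ge Ck\lambda$ with $C$ large, the error in (1) is at most $(\Delta^2+\Delta\sqrt{D_{ij}})/10$.

Join $i$ and $j$ when $\hat D_{ij}\le\Delta^2/2$. Inliers at distance at most $\Delta/2$ are joined, and inliers from different clusters are not. Declare $i$ and $j$ to be in the same cluster if no set of at most $m$ other vertices separates them. This is a maximum flow computation.

Inliers from different clusters are separated by $\mathcal O$. Inliers from the same cluster remain connected after deleting $\mathcal O$ and any $m$ further vertices. The declaration is therefore correct on $\mathcal I\times\mathcal I$. ∎

### E Proof of Corollary 3

Apply Lemma 4 with $Z=0$, $z=0$, $U=\min(|H|/\rho,1)^{1/2}$, $b_0=1$ and $\kappa_0=C(\sqrt{nv\log n}+\log n)$. Let $\mathcal F_S$ be generated by $E_S$, and let $\Omega_S=\{\|E_S\|\le\kappa_0\}$. The matrix Bernstein inequality [26] gives $\|E\|\le\kappa_0$ with probability at least $1-n^{-2}$.

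For independent centered random vectors with $\|V_j\|\le K$, the $L^\chi$ norm of $\|\sum_jV_j\|$ is at most $C\big(\sqrt{\chi\sum_j\mathbb E\|V_j\|^2}+\chi K\big)$ [23]. This gives (c). Theorem 3 now yields the upper bound.

For the lower bound, let $N=\lceil1/\ell\rceil$, so that $m<N<n$, and put $\gamma=\min(v,m/(4N))$. Take $H=vaa^T$, where $a$ equals $1$ on a set $B\not\ni1$ of size $N$, $a_1\in\{0,\gamma/v\}$, and all other entries vanish. Both choices satisfy the condition on $\ell$.

Couple the two graphs to agree away from node $1$. When $a_1=\gamma/v$, node $1$ has at most $m$ neighbors with probability at least $3/4$. The adversary then corrupts those neighbors and erases their edges to node $1$, which makes the two graphs identical. Some $j\in B$ remains an inlier, and the two values of $H_{1j}$ differ by $\gamma$. In one of the two models, the error is therefore at least $\gamma/2\ge\min(v,m\ell)/16$ with probability at least $3/8$. ∎
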